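\documentclass[10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\states}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ADAPT}{\mathsf{ADAPT}}
\newcommand{\NONADAPT}{\mathsf{NONADAPT}}

\title{Stochastic Submodular Maximization with a Cardinality Constraint:\\ Two States vs.\ Three States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the adaptivity gap of stochastic monotone submodular maximization, with independent items and a cardinality constraint, depends on the distribution of the item states. The known example with gap $\frac{e}{e-1}$ needs a state whose probability tends to zero. We show that rare states are unnecessary. For \emph{every} fixed distribution supported on three or more states, the worst-case gap is exactly $\frac{e}{e-1}$. For two equally likely states it is exactly $\frac32$. For two states with probabilities $\tau<\frac12$ and $1-\tau$, it lies strictly between these values and is at least $\frac{11-\tau}{7}$. Consequently, the worst-case gap is a discontinuous function of the minimum state probability, with a jump at $\frac13$. All the lower bounds hold for stochastic max coverage. They come from one construction, in which the items are the nodes of a tree and the ground elements are random cuts of that tree.
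\end{abstract}

\section{Introduction}

We study the value of adaptivity in stochastic submodular maximization when the distribution of the item states is fixed. There are $n$ items, each in an independent random state that is revealed when the item is tested. At most $k$ items may be tested, and the utility is a monotone submodular function of the outcomes. An adaptive solution sees each outcome before choosing the next test, while a non-adaptive solution chooses all its tests in advance. The adaptivity gap is the ratio of their optimal expected utilities.

Hellerstein, Kletenik and Lin~\cite{HKL} bounded this gap in terms of $\tau$, the smallest probability of any state. For binary states they obtained the bound $\frac1\tau$, which equals $2$ for fair bits. For stochastic max coverage they gave the bound $\frac{e}{e-1}\approx1.582$, and noted that an example of Asadpour and Nazerzadeh~\cite{AN} makes it tight. In that example, however, $\tau$ tends to $0$. This leaves room for better bounds when items have a few states, none of them rare. We determine exactly which state distributions allow a bound below $\frac{e}{e-1}$.

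Let $\Gamma(p)$ be the supremum of the adaptivity gap over all cardinality-constrained instances in which every item has state distribution $p$. Counting only states of positive probability, we prove that
\[
\begin{array}{ll}
\Gamma(p)=\frac{e}{e-1} & \text{if $p$ has three or more states,}\\[4pt]
\frac32<\frac{11-\tau}{7}\le\Gamma(p)<\frac{e}{e-1}\quad & \text{if $p=(1-\tau,\tau)$ with $0<\tau<\frac12$,}\\[4pt]
\Gamma(p)=\frac32 & \text{if $p=(\frac12,\frac12)$.}
\end{array}
\]
The lower bounds hold for coverage functions. Thus the coverage bound of~\cite{HKL} cannot be improved even for three equally likely states. Their bound of $2$ for fair bits can be lowered to $\frac32$ but no further, even for max coverage. We do not determine the exact value for biased bits.

Our main contribution is the construction behind the lower bounds. Its items are the nodes of a tree of depth $k$, so their number is exponential in $k$. An adaptive solution covers almost everything by walking down the tree. The difficulty is that a non-adaptive solution may choose \emph{any} $k$ nodes. A potential function reduces all these choices to two extremes: following one path, and scattering the tests over unrelated branches. In the symmetric version of the construction with $\ell$ states, the first covers about $\frac{\ell}{2\ell-1}$ of the ground set and the second about $1-\frac1e$. The path is better only when $\ell=2$.

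We then show that two states give a non-adaptive solution an advantage on every instance. The solution simulates the optimal decision tree and samples items from the resulting path, with rates that depend on their simulated states.

\section{Preliminaries and Definitions}

We use the model of~\cite{HKL}. The items are $N=\{1,\ldots,n\}$ and the states are $\states=\{0,\ldots,\ell-1\}$, where $\ell\ge2$. The random assignment $a\in\states^n$ has independent coordinates, with $\Pr[a_i=s]=p_{i,s}>0$. We put $\tau=\min_{i,s}p_{i,s}$, and write $p_s$ for $p_{i,s}$ when all items have the same distribution.

A \emph{partial assignment} is a vector $b\in(\states\cup\{*\})^n$, where $*$ marks an untested item. We say that $b'$ \emph{extends} $b$ if it agrees with $b$ wherever $b$ is not $*$. We write $b_{i\gets s}$ for $b$ with coordinate $i$ set to $s$. A nonnegative function $g$ on partial assignments is \emph{monotone and submodular} if
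\[
g(b_{i\gets s})-g(b)\ \ge\ g(b'_{i\gets s})-g(b')\ \ge\ 0
\]
whenever $b'$ extends $b$, $b'_i=*$, and $s\in\states$.

For $Q\subseteq N$, let $g(Q,a)$ be the utility of the partial assignment that equals $a$ on $Q$ and $*$ elsewhere, and let $f(Q)=\E[g(Q,a)]$. Given an integer budget $k\ge1$, $\NONADAPT$ is the maximum of $f(Q)$ over $|Q|\le k$. The maximum expected utility of a decision tree of depth at most $k$ is $\ADAPT$. The \emph{adaptivity gap} is $\ADAPT/\NONADAPT$; we ignore the trivial case $g=0$. In \emph{Stochastic Max Coverage}, there are subsets $S_{i,s}$ of a finite ground set $E$, and $g(Q,a)=|\bigcup_{i\in Q}S_{i,a_i}|$.

For $x\in[0,1]^n$, an \emph{$x$-sample} is a random partial assignment with independent coordinates, in which coordinate $i$ equals $s$ with probability $x_ip_{i,s}$ and $*$ with probability $1-x_i$. Let $F(x)$ be its expected utility, and let $|x|=\sum_ix_i$. Then $F$ is the multilinear extension of the monotone submodular set function $f$. We use two standard facts~\cite{CCPV}. First, $F$ is concave along nonnegative directions. Second, by pipage rounding, if $|x|\le k$ then $F(x)\le f(Q)$ for some $Q$ with $|Q|\le k$. Since $F(0)\ge0$, scaling $x$ down if necessary gives
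\begin{equation}\label{eq:round}
F(x)\le\max\{1,|x|/k\}\cdot\NONADAPT\qquad\text{for all }x\in[0,1]^n.
\end{equation}

\section{Related Work}

Asadpour, Nazerzadeh and Saberi~\cite{ANS,AN} proved a tight gap of $\frac{e}{e-1}$ for matroid constraints, for utilities that are also monotone in the state of each item. In their tight example, an item covers one designated element with a small probability and otherwise covers nothing. Suppose this probability is fixed at $\frac1m$ for an integer $m$, and the number of elements grows. The gap of the example then tends to $1/(1-(1-\frac1m)^m)$. This is $\frac43$ for fair bits and $\frac{27}{19}\approx1.421$ for three equally likely states. We know of no better published lower bounds for these distributions under a cardinality constraint.

For general prefix-closed constraints, Gupta, Nagarajan and Singla~\cite{GNS17} bounded the gap by $3$ for items that are either active or inactive. Bradac, Singla and Zuzic~\cite{BSZ} improved this to $2$, for any number of states and any utility given by a monotone submodular function of item--state pairs. They also gave an example with activation probability $\eps$ and gap approaching $2-\eps$. Its constraint forces the tests to follow a path in a directed graph, so it gives no lower bound for a cardinality constraint. Tree-shaped instances appear in other adaptivity lower bounds, such as that of Bansal and Nagarajan~\cite{BN} for stochastic orienteering.

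Our upper bounds build on three known ideas. Testing a random path of the optimal tree is the method of~\cite{GNS16,GNS17,BSZ}. The differential inequality for $F$ is as in~\cite{CCPV,AN}. Resampling coordinates in the order in which a tree queries them is the hybrid argument of O'Donnell, Saks, Schramm and Servedio~\cite{OSSS}. The upper bounds $\frac{e}{e-1}$ and $\frac32$ are adaptations of these arguments to the model of~\cite{HKL}. The separation between biased bits and three states needs the additional step of state-dependent sampling.

Table~\ref{tbl:bounds} compares the bounds. The last column is proved in this paper.

\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
State distribution & Earlier lower bound & Earlier upper bounds & $\Gamma(p)$\\\hline
Fair bit & $\frac43$ & $2$, \ $\frac{e}{e-1}{}^\dagger$ & $\boldsymbol{\frac32}$\\\hline
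Biased bit & $\frac{27}{19}$ at $\tau=\frac13$ & $\frac1\tau$, \ $\frac{e}{e-1}{}^\dagger$ & in $\boldsymbol{[\frac{11-\tau}{7},\frac{e}{e-1})}$\\\hline
Three or more states & $\frac{27}{19}$ at $\tau=\frac13$ & $\frac{e}{e-1}{}^\dagger$ & $\boldsymbol{\frac{e}{e-1}}$\\\hline
\end{tabular}}
\caption{Adaptivity gaps for a cardinality constraint. Earlier bounds are from~\cite{AN,HKL}. Those marked $\dagger$ assume a coverage function or the stronger monotonicity of~\cite{AN}.}
\label{tbl:bounds}
\end{table}

\section{Lower Bounds for Stochastic Max Coverage}

In this section all items have the same distribution $p$, and the constants in $O(\cdot)$ depend only on $p$.

\begin{theorem}\label{thm:lower}
Fix a distribution $p$ on $\ell\ge2$ states with minimum probability $\tau>0$. Let $\rho=1-\frac1e$ if $\ell\ge3$, and let $\rho=\frac{7}{11-\tau}$ if $\ell=2$. For every sufficiently large $k$, there is a Stochastic Max Coverage instance with budget $k$ and $\frac{\ell^k-1}{\ell-1}$ items, each with distribution $p$, such that
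\[
\ADAPT\ge\bigl(1-O(k^{-1/2})\bigr)|E|
\qquad\text{and}\qquad
\NONADAPT\le\bigl(\rho+O(k^{-1/2})\bigr)|E|.
\]
\end{theorem}

The construction uses a number $\theta\in(0,1)$ and, for each state $s$, a \emph{rate} $\lambda_s$ and a \emph{length} $\nu_s$. We choose them at the end of the section, depending only on $p$, so that
\begin{equation}\label{eq:params}
\sum_sp_s\lambda_s=1,\qquad 0<\nu_s\le\lambda_s,\qquad p_s\lambda_s\le1-\theta+(\lambda_s-\nu_s).
\end{equation}
A useful case to keep in mind is the symmetric choice $\lambda_s=\nu_s=\frac1{\ell p_s}$ and $\theta=1-\frac1\ell$. Put $c=\sum_sp_s\nu_s$ and $\eta=k^{-1/2}$. We take $k$ large enough that $\eta\lambda_s\le\frac12$ for all $s$.

The items are the internal nodes of the complete $\ell$-ary tree of depth $k$. Node $u$ has a child $us$ for each state $s$, and the edge $(u,s)$ from $u$ to $us$ has length $\nu_s$. Let $\delta(u)$ be the total length of the path from the root to $u$. We generate a random set $C$ of edges, called a \emph{cut}, as follows.
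\begin{enumerate}
\item Choose $d$ uniformly from $[0,ck]$. Call an edge $(u,s)$ \emph{eligible} if $\delta(u)>d$.
\item Independently, \emph{mark} each edge $(u,s)$ with probability $\eta\lambda_s$.
\item Let $C$ consist of the eligible marked edges that have no eligible marked edge above them.
\end{enumerate}
The ground elements are the possible cuts. Item $u$ in state $s$ covers the cuts that contain $(u,s)$.

For now we weight each cut by its probability, so that the total weight is $1$ and
\[
g(Q,a)=\Pr_C\bigl[(u,a_u)\in C\text{ for some }u\in Q\bigr].
\]
We remove the weights in the proof of the theorem.

\begin{lemma}\label{lem:adaptive}
In the weighted instance, $\ADAPT\ge1-O(k^{-1/2})$.
\end{lemma}

\begin{proof}
Start at the root, and after testing $u$ move to its child $ua_u$. This makes $k$ tests. The length $L$ of the resulting path is a sum of $k$ independent bounded variables of mean $c$, so $\E|L-ck|=O(\sqrt k)$.

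Fix the path and $d$. If an eligible edge of the path is marked, then the highest such edge belongs to $C$, and $C$ is covered. The eligible edges of the path have total length at least $L-d-\nu_{\max}$, where $\nu_{\max}=\max_s\nu_s$. Since $\lambda_s\ge\nu_s$, the probability that none of them is marked is at most $\min\{1,e^{-\eta(L-d-\nu_{\max})}\}$. Averaging over $d$, the uncovered weight is at most
\[
\frac{|L-ck|+\nu_{\max}+1/\eta}{ck}.
\]
This has expectation $O(k^{-1/2})$.
\end{proof}

Now fix a set $Q$ of items. Call a node $v$ \emph{successful} if its subtree contains a node $u\in Q$, possibly $v$ itself, such that $(u,a_u)$ is marked and no edge between $v$ and $u$ is marked. This event does not involve $d$. Let $w_v$ be its probability over the states and the marks. In particular, $w_v=0$ at the leaves. Define
\[
B(w)=\frac{w}{1-\theta w}\qquad(0\le w\le1).
\]
The next lemma is the main step. It holds however $Q$ is arranged in the tree.

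\begin{lemma}\label{lem:potential}
For every set $Q$ of items, $\displaystyle\sum_{(u,s)}\nu_sB(w_{us})\le(1+O(\eta))|Q|$, where the sum is over all edges.
\end{lemma}

\begin{proof}
We use the potential $\Psi(w)=-\frac1\theta\ln(1-\theta w)$. On $[0,1]$ it is nonnegative and convex, with $\Psi'(w)=\frac1{1-\theta w}$ and bounded second derivative.

Fix an internal node $u$, and set
\[
z_s=(1-\eta\lambda_s)w_{us},\qquad W=1-\prod_s(1-z_s),\qquad P_s=\prod_{s'\ne s}(1-z_{s'}).
\]
Here $z_s$ is the probability that $(u,s)$ is unmarked and $us$ is successful. These $\ell$ events are independent of each other and of $a_u$. The node $u$ is successful exactly when one of them occurs, or when $u\in Q$ and $(u,a_u)$ is marked. A mark on $(u,s)$ rules out the event with index $s$, so
\begin{equation}\label{eq:recursion}
w_u=W+\mathbf 1[u\in Q]\cdot\eta\sum_sp_s\lambda_sP_s.
\end{equation}
We compare $\Psi(w_u)$ with $\sum_s\Psi(w_{us})$ in three steps.

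First, moving up an edge lowers the potential. By convexity,
\begin{equation}\label{eq:edge}
\Psi(w_{us})-\Psi(z_s)\ge\Psi'(z_s)\,\eta\lambda_sw_{us}\ge\eta\lambda_sB(z_s).
\end{equation}

Second, merging branches does not raise it. For $z,z'\in[0,1]$ we have
\[
1-\theta(z+z'-zz')-(1-\theta z)(1-\theta z')=\theta(1-\theta)zz'\ge0.
\]
Taking logarithms and using induction on the number of branches gives
\begin{equation}\label{eq:merge}
\Psi(W)\le\sum_s\Psi(z_s).
\end{equation}

Third, we bound the effect of testing $u$. Note that $P_s=1-W+z_sP_s$. Also $\sum_sz_sP_s\le W$, because the left side is the probability that exactly one of the $\ell$ events occurs. Hence, by~\eqref{eq:params},
\[
\sum_sp_s\lambda_sP_s=1-W+\sum_sp_s\lambda_sz_sP_s\le1-\theta W+\sum_s(\lambda_s-\nu_s)z_sP_s.
\]
Moreover,
\[
1-\theta W=1-\theta+\theta(1-z_s)P_s\ge(1-\theta z_s)P_s,
\]
so $z_sP_s/(1-\theta W)\le B(z_s)$. By~\eqref{eq:recursion}, the difference $w_u-W$ lies in $[0,\eta]$ and is zero when $u\notin Q$. Taylor's theorem at $W$ therefore gives
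\begin{equation}\label{eq:test}
\Psi(w_u)-\Psi(W)\le\mathbf 1[u\in Q]\bigl(\eta+O(\eta^2)\bigr)+\eta\sum_s(\lambda_s-\nu_s)B(z_s).
\end{equation}

Combining \eqref{eq:edge}, \eqref{eq:merge} and \eqref{eq:test}, we obtain
\[
\Psi(w_u)-\sum_s\Psi(w_{us})+\eta\sum_s\nu_sB(z_s)\le\mathbf 1[u\in Q]\bigl(\eta+O(\eta^2)\bigr).
\]
Sum this over all internal nodes. The potentials telescope to $\Psi(w_{\mathrm{root}})\ge0$, so
\[
\sum_{(u,s)}\nu_sB\bigl((1-\eta\lambda_s)w_{us}\bigr)\le(1+O(\eta))|Q|.
\]
Finally, $B(w)\le(1+O(\eta))B((1-\eta\lambda_s)w)$ uniformly for $w\in[0,1]$, because the denominator of $B$ is at least $1-\theta$. The lemma follows.
\end{proof}

The last lemma converts a bound on a sum of $B$-values into a bound on coverage. Its two terms correspond to scattering the tests and to following one path.

\begin{lemma}\label{lem:extremes}
Let $w_1,\ldots,w_m\in[0,1]$ and $X=\sum_jB(w_j)$. Then
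\[
1-\prod_j(1-w_j)\le\max\Bigl\{1-e^{-X},\ \frac{X}{1+\theta X}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial, and by continuity we may assume $0<w_j<1$. Let $h_j=-\ln(1-w_j)$ and $h=\sum_jh_j$, so the left side is $1-e^{-h}$. Consider
\[
R(t)=\frac{t}{B(1-e^{-t})}=\frac{t}{e^t-1}+(1-\theta)t,\qquad R(0)=1.
\]
This function is convex on $[0,\infty)$, since
\[
R''(t)=\frac{e^t\bigl((t-2)e^t+t+2\bigr)}{(e^t-1)^3}
\quad\text{and}\quad
(t-2)e^t+t+2=\sum_{j\ge3}\frac{(j-2)t^j}{j!}\ge0.
\]
Thus $R(h_j)\le\max\{1,R(h)\}$ for each $j$, and
\[
h=\sum_jR(h_j)B(w_j)\le\max\{1,R(h)\}\cdot X.
\]
If $R(h)\le1$, then $h\le X$. Otherwise $B(1-e^{-h})=h/R(h)\le X$, which is equivalent to $1-e^{-h}\le\frac{X}{1+\theta X}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $|Q|\le k$. For a fixed $d$, let $V_d$ be the set of nodes $us$ with $\delta(u)\le d<\delta(us)$. The subtrees rooted at these nodes are disjoint, and their edges are exactly the eligible edges. So $Q$ covers $C$ if and only if some node of $V_d$ is successful, and these successes are independent. Therefore
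\[
f(Q)=\E_d\Bigl[1-\prod_{v\in V_d}(1-w_v)\Bigr].
\]
Let $X_d=\sum_{v\in V_d}B(w_v)$. A node $us$ belongs to $V_d$ with probability at most $\nu_s/(ck)$, so Lemma~\ref{lem:potential} gives $\E_d[X_d]\le\frac1c+O(\eta)$.

For any $\mu\in(0,1)$, the tangent lines of slope $\mu$ to the two concave functions in Lemma~\ref{lem:extremes} give
\[
1-e^{-X}\le\mu X+1-\mu+\mu\ln\mu,
\qquad
\frac{X}{1+\theta X}\le\mu X+\frac{(1-\sqrt\mu)^2}{\theta}.
\]
Applying that lemma for each $d$ and averaging, we get
\begin{equation}\label{eq:master}
\NONADAPT\le\frac\mu c+\max\Bigl\{1-\mu+\mu\ln\mu,\ \frac{(1-\sqrt\mu)^2}{\theta}\Bigr\}+O(\eta).
\end{equation}
We now choose the parameters.

\emph{Case (i): $\ell\ge3$.} Take $\lambda_s=\nu_s=\frac1{\ell p_s}$ and $\theta=1-\frac1\ell\ge\frac23$. Then \eqref{eq:params} holds and $c=1$. Take $\mu=\frac1e$. The first term in the maximum is $1-\frac2e>0.26$, and the second is at most $\frac32(1-e^{-1/2})^2<0.24$. Hence $\NONADAPT\le1-\frac1e+O(\eta)$.

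\emph{Case (ii): $\ell=2$.} Say $p_1=\tau$, and take
\[
\theta=\frac47,\qquad\lambda_0=\nu_0=\frac{3}{7(1-\tau)},\qquad\lambda_1=\frac4{7\tau},\qquad\nu_1=\lambda_1-\frac17.
\]
Then \eqref{eq:params} holds and $c=1-\frac\tau7$. Take $\mu=t^2$, where $t=\frac{c}{c+\theta}\le\frac7{11}$. The first term in the maximum is $H(t)=1-t^2+2t^2\ln t$. Since $H(1)=H'(1)=0$,
\[
\frac{H(t)}{(1-t)^2}=\int_0^1(1-r)\,H''\bigl(1-r(1-t)\bigr)\,dr.
\]
This ratio increases with $t$, because $H''(t)=4(1+\ln t)$ does. At $t=\frac7{11}$ it equals $(72-98\ln\frac{11}7)/16<1.74<\frac1\theta$. So the second term in the maximum is the larger one, and \eqref{eq:master} becomes
\[
\NONADAPT\le\frac{c}{(c+\theta)^2}+\frac{\theta}{(c+\theta)^2}+O(\eta)=\frac7{11-\tau}+O(\eta).
\]

In both cases, Lemma~\ref{lem:adaptive} gives the bound on $\ADAPT$. It remains to remove the weights. There are finitely many cuts, so their distribution is within total variation distance $\frac1k$ of one whose probabilities are multiples of $\frac1M$, for some integer $M$. Replace a cut whose new probability is $\frac jM$ by $j$ identical ground elements. Then $|E|=M$, and the fraction covered by any partial assignment changes by at most $\frac1k$.
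\end{proof}

\section{The Gap Between Two States and Three}

We now turn to upper bounds. In this section $g$ is any monotone submodular function, the items may have different distributions, and $\tau$ may be any positive lower bound on all the $p_{i,s}$. For $0<\tau\le\frac12$, define
\[
\gamma(\tau)=\Bigl(1-e^{2\tau-1}\,\frac{1-\tau}{1+\tau}\Bigr)^{-1}.
\]
Since $\ln\frac{1+\tau}{1-\tau}>2\tau$, we have $\gamma(\tau)<\frac e{e-1}$. Also $\gamma(\frac12)=\frac32$ and $\gamma(\frac13)<1.559$.

\begin{theorem}\label{thm:upper}
Under a cardinality constraint with budget $k$, the adaptivity gap is at most $\frac e{e-1}$. If $\ell=2$, it is also at most
\[
\gamma(\tau)\Bigl(1+\sqrt{\frac{\tau(1-2\tau)}{2k}}\,\Bigr).
\]
\end{theorem}

For large $k$, the second bound stays away from $\frac e{e-1}$. The remaining values of $k$ are handled by the following proposition, whose proof is in the appendix.

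\begin{proposition}\label{prop:fixedk}
For every $k\ge1$ and $\tau>0$, there is a $\kappa>0$ such that $\NONADAPT\ge(1-\frac1e+\kappa)\ADAPT$ on all instances with cardinality budget $k$ and state probabilities at least $\tau$.
\end{proposition}

Together with Theorem~\ref{thm:lower}, these give the results stated in the introduction.

\begin{corollary}\label{cor:main}
Let $p$ be a distribution on $\ell$ states, all of positive probability.
\begin{enumerate}
\item If $\ell\ge3$, then $\Gamma(p)=\frac e{e-1}$.
\item If $p=(1-\tau,\tau)$ with $0<\tau<\frac12$, then $\frac32<\frac{11-\tau}7\le\Gamma(p)<\frac e{e-1}$.
\item If $p=(\frac12,\frac12)$, then $\Gamma(p)=\frac32$.
\end{enumerate}
Moreover, consider the supremum of the gap over all cardinality-constrained instances with minimum state probability $\tau$. It equals $\frac e{e-1}$ for $0<\tau\le\frac13$. For $\frac13<\tau\le\frac12$, it is at most an absolute constant smaller than $\frac e{e-1}$.
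\end{corollary}

\begin{proof}
The lower bounds follow by letting $k\to\infty$ in Theorem~\ref{thm:lower}. The upper bounds in the first and third parts follow from Theorem~\ref{thm:upper}. For the second part, choose $k_0$ so that the binary bound of Theorem~\ref{thm:upper} is below $\frac e{e-1}$ at $k=k_0$. Use that bound for $k\ge k_0$, and use Proposition~\ref{prop:fixedk} for the finitely many $k<k_0$.

For $\tau\le\frac13$, apply the first part to $(\tau,\tau,1-2\tau)$. For $\tau>\frac13$ there can be only two states, and the argument just given applies with $\frac13$ as the lower bound on the probabilities.
\end{proof}

We now prove Theorem~\ref{thm:upper}. If $n\le k$ the gap is $1$, so assume $n>k$. Subtracting $g(*,\ldots,*)$ from $g$ cannot decrease the gap, so assume $g(*,\ldots,*)=0$. By monotonicity, there is an optimal decision tree $T$ that tests exactly $k$ distinct items on every path. Let $i_1,\ldots,i_k$ be the items it tests on the random assignment $a$. Let $y_i$ be the probability that it tests item $i$, so $|y|=k$.

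Let $D_{i,s}(x)=\E[g(b_{i\gets s})-g(b_{i\gets*})]$, where $b$ is an $x$-sample. Then $D_{i,s}(x)\ge0$ and $\partial_iF(x)=\sum_sp_{i,s}D_{i,s}(x)$. The following lemma compares $T$ with a fractional solution that is increased along one simulated run of $T$.

\begin{lemma}\label{lem:run}
Fix $x\in[0,1]^n$ and numbers $\xi_{i,s}\in[x_i,1]$. Let $x^0=x$, and obtain $x^t$ from $x^{t-1}$ by raising coordinate $i=i_t$ to $\xi_{i,a_i}$. Then
\[
\ADAPT\le\E[F(x^k)]+\sum_{t=1}^k\E\Bigl[\sum_sp_{i_t,s}\,(1-\xi_{i_t,s}\,p_{i_t,s})\,D_{i_t,s}(x^{t-1})\Bigr].
\]
\end{lemma}

\begin{proof}
Let $a'$ be a copy of $a$, and let $U_1,\ldots,U_n$ be uniform on $[0,1)$, all independent of each other and of $a$. For $0\le t\le k$, define a partial assignment $b^t$ by
\[
b^t_j=\begin{cases}
* & \text{if }U_j\ge x^t_j,\\
a'_j & \text{if }U_j<x^t_j\text{ and }j\in\{i_1,\ldots,i_t\},\\
a_j & \text{otherwise.}
\end{cases}
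\]
The first $t$ outcomes of $T$ determine $x^t$. Conditioned on these outcomes, the untested coordinates of $a$ retain their product distribution, so $b^t$ is an $x^t$-sample.

Obtain $h^t$ from $b^t$ by setting coordinate $j$ to $a_j$ for every $j\in\{i_{t+1},\ldots,i_k\}$. On these coordinates $b^t_j\in\{a_j,*\}$, so $h^t$ extends $b^t$. Since $h^0$ extends the partial assignment observed by $T$, we have $\E[g(h^0)]\ge\ADAPT$. Since $h^k=b^k$, we have $\E[g(h^k)]=\E[F(x^k)]$.

Now condition on the first $t-1$ outcomes, which determine $i=i_t$. The assignments $h^{t-1}$ and $h^t$ agree outside coordinate $i$, and $h^{t-1}_i=a_i$. They are equal if $U_i<\xi_{i,a_i}$ and $a'_i=a_i$. Otherwise, monotonicity and then submodularity give
\[
g(h^{t-1})-g(h^t)\le g(h^{t-1})-g(h^{t-1}_{i\gets*})\le g(b^{t-1}_{i\gets a_i})-g(b^{t-1}_{i\gets*}).
\]
The probability that $a_i=s$ and this second case occurs is $p_{i,s}(1-\xi_{i,s}p_{i,s})$. Under the conditioning, the coordinates of $b^{t-1}$ other than $i$ are independent of $(a_i,a'_i,U_i)$. So the conditional expectation of $g(h^{t-1})-g(h^t)$ is at most
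\[
\sum_sp_{i,s}(1-\xi_{i,s}p_{i,s})D_{i,s}(x^{t-1}).
\]
Taking expectations and summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Taking $\xi_{i,s}=x_i$ in Lemma~\ref{lem:run} shows that, for every $x\in[0,1]^n$,
\begin{equation}\label{eq:gradient}
\ADAPT\le F(x)+\sum_iy_i(1-\tau x_i)\,\partial_iF(x).
\end{equation}
In particular, $\phi(t)=F(ty)$ satisfies $\phi'\ge\ADAPT-\phi$. Therefore
\begin{equation}\label{eq:independent}
F(ty)\ge(1-e^{-t})\ADAPT\qquad(0\le t\le1).
\end{equation}
The case $t=1$, with \eqref{eq:round}, proves the first claim.

Now suppose $\ell=2$, and let $x=(1-2\tau)y$. Choose $\xi_{i,s}\in[x_i,1]$ so that
\begin{equation}\label{eq:xi}
\xi_{i,s}\,p_{i,s}\ge\tau\quad(s=0,1)
\qquad\text{and}\qquad
\sum_sp_{i,s}\,\xi_{i,s}=x_i+2\tau.
\end{equation}
To see that this is possible, note that the choice $\xi_{i,s}=\max\{x_i,\tau/p_{i,s}\}\le1$ makes the sum at most $x_i+2\tau$, because there are two states. The choice $\xi_{i,s}=1$ makes it $1\ge x_i+2\tau$. A convex combination of the two choices satisfies \eqref{eq:xi}.

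Let $Z_t\in[0,1]$ be the increase in coordinate $i_t$ at step $t$ of the process in Lemma~\ref{lem:run}. Conditioned on the first $t-1$ outcomes, $Z_t$ has mean $2\tau$. Let $V=\E[F(x^k)]$. Since $F$ is multilinear,
\[
V-F(x)=2\tau\sum_{t=1}^k\E\bigl[\partial_{i_t}F(x^{t-1})\bigr].
\]
Lemma~\ref{lem:run} and the first condition in \eqref{eq:xi} now give $\ADAPT\le V+\frac{1-\tau}{2\tau}(V-F(x))$. Rearranging and using \eqref{eq:independent},
\[
\ADAPT-V\le\frac{1-\tau}{1+\tau}\bigl(\ADAPT-F(x)\bigr)\le\frac{1-\tau}{1+\tau}\,e^{2\tau-1}\ADAPT.
\]
That is, $\ADAPT\le\gamma(\tau)V$.

It remains to enforce the budget. We have $|x^k|-k=\sum_t(Z_t-2\tau)$. This is a sum of martingale differences, each of variance at most $2\tau(1-2\tau)$. Because its mean is zero, its expected positive part is half its expected absolute value, and so is at most $\frac12\sqrt{2\tau(1-2\tau)k}$. By \eqref{eq:round},
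\[
V\le\Bigl(1+\sqrt{\frac{\tau(1-2\tau)}{2k}}\,\Bigr)\NONADAPT,
\]
which proves the second claim.
\end{proof}

For fair bits this proof has $x=0$ and $\xi_{i,s}=1$, so $x^k$ is the indicator vector of a root--leaf path of $T$. Some such path therefore has non-adaptive value at least $\frac23\ADAPT$. Theorem~\ref{thm:lower} shows that, in the worst case, the freedom to choose any $k$ items instead of a path gains nothing.

\appendix

\section{Appendix: Proof of Proposition~\ref{prop:fixedk}}

We keep the reductions and notation used for Theorem~\ref{thm:upper}, and scale $g$ so that $\ADAPT=1$. Let $j$ be an item maximizing $f(\{j\})$. Inequality \eqref{eq:gradient} at $x=0$ gives $f(\{j\})\ge\frac1k$. Also $f(\{j\})\le1$, since testing $j$ alone is feasible. Define $\eps$ by
\[
\Bigl(1-\frac1k\Bigr)e^{-(1-1/k)}=\frac1e-2\eps.
\]
Then $\eps>0$, because $1-\frac1k<e^{-1/k}$.

\emph{Case (i): $y_j\le\eps$.} Let $x(t)$ equal $1$ in coordinate $j$ and $ty_i$ in every other coordinate $i$, and put $\phi(t)=F(x(t))$. By submodularity, $\partial_jF\le f(\{j\})\le1$. So \eqref{eq:gradient} gives $\phi'\ge1-\eps-\phi$, with $\phi(0)\ge\frac1k$. At $t=1-\frac1k$ we have $|x(t)|\le k$, and hence
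\[
\NONADAPT\ge\phi(t)\ge1-\eps-e^{-t}\Bigl(1-\frac1k\Bigr)=1-\frac1e+\eps.
\]

\emph{Case (ii): $y_j>\eps$.} Put $\phi(t)=F(ty)$. For $t\le\frac1{2k}$, a $ty$-sample is entirely $*$ with probability at least $1-tk\ge\frac12$. Thus $\partial_jF(ty)\ge\frac12f(\{j\})\ge\frac1{2k}$ on this interval, and \eqref{eq:gradient} gives
\[
\phi'(t)+\phi(t)\ge1+\frac{\tau\eps^2t}{2k}.
\]
On the rest of $[0,1]$ we still have $\phi'+\phi\ge1$. Multiplying by $e^t$ and integrating gives
\[
\NONADAPT\ge\phi(1)\ge1-\frac1e+\frac{\tau\eps^2}{16ek^3}.
\]

The proposition follows with $\kappa=\min\{\eps,\ \tau\eps^2/(16ek^3)\}$. \qed

\end{document}
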